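\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\img}{Im}
\DeclareMathOperator{\spn}{span}

\title{Inverse linear-quadratic optimal control for indistinguishable agents:
when do second moments reveal that the agents are homogeneous?}
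\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost shared by a group of linear-quadratic agents can be recovered from the
second moments of unpaired snapshots of their states. In this paper, we ask
whether the same data can confirm that the cost is shared at all. We consider
non-interacting agents in discrete time and over a finite horizon $N$. They have
known controllable dynamics $(A,B)$ of order $n$, with $A$ invertible and $B$ of
full column rank, unit control weight, and individual state weights that also
serve as terminal weights. We show that there is a horizon at which no
heterogeneous group has the second moments of a homogeneous one if and only if
$ABB^T$ is symmetric and definite, or $n=2$ and $ABB^T$ is skew-symmetric. In
both cases every $N\ge 4n+4$ will do, however many agents and different costs
there are. In the symmetric case, homogeneity is then certified by a
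semidefinite program, which also gives a consistent test for a norm-bounded
common cost under noise with known covariance and finite fourth moments. For
every other system and every $N\ge2$, there is an open set of costs, depending
on $N$, whose second moments are reproduced exactly by a group in which no agent
behaves optimally for that cost.
\end{abstract}

\section{Introduction}

Inverse Optimal Control (IOC), which goes back to Kalman \cite{kalman}, seeks
the objective behind an observed behaviour. When the observations are images of
a crowd or a swarm, it may be impossible to follow individuals from one image to
the next. Zhang and Ringh \cite{ZR} showed that this does not prevent
identification in the discrete-time finite-horizon Linear-Quadratic (LQ) case:
if all agents have the same cost matrix, then a semidefinite program recovers it
from the second moments of the snapshots.

Homogeneity is an assumption in that result, and agents that look alike need not
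have the same objective. Suppose, then, that the identified model reproduces the
second moments of every snapshot exactly. Can we conclude that the agents follow
this model, or could it describe only a fictitious ``representative agent''? The
question is difficult for three reasons:
\begin{enumerate}
\item With trajectories, one can check homogeneity by comparing the control
energy spent with the energy that the model prescribes. The former depends on
which agent moved where, and is therefore not observed.
\item The number of different costs is not bounded, and an agent's cost may
depend on its initial state. Hence the unknowns outnumber the data, however long
the horizon is.
\item The second moments depend nonlinearly on the costs, and agents whose costs
are far from the identified one must also be excluded.
\end{enumerate}

The closest earlier work is \cite{ZR}, which builds on the identifiability
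result for trajectories in \cite{ZUH}. Lambrecht and Lauri\`ere \cite{LL} study
the recovery of controls and costs in LQ Gaussian mean field games from means
and covariances, again with one cost for the whole population. Common dynamics
are likewise assumed in ensemble observability \cite{zeng}. Mixtures of linear
systems are learned in \cite{CP,bakshi}, but from trajectories. Elvander and
Haasler \cite{EH} use optimal transport to separate and identify several
ensembles from aggregate snapshots. In economics, the existence of a
representative agent is a classical topic \cite{gorman,JY}, and in statistics,
moment matrices are used to detect mixing \cite{lindsay}. We know of no earlier
result on whether a common LQ cost can be verified from unpaired snapshots.

In this work, we keep the model and the data of \cite{ZR}, but give each agent
its own cost matrix. The contributions are the following:
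\begin{enumerate}[(i)]
\item We determine all systems $(A,B)$ for which, at some horizon, the second
moments always decide homogeneity. They are those for which $ABB^T$ is symmetric
and definite, together with one exceptional planar family. For these systems
$N\ge4n+4$ suffices, and the linear growth in $n$ cannot be avoided in general.
\item In the symmetric case, we construct a semidefinite program whose objective
bounds the total suboptimality of the agents. For $N\ge 4n+2$, it attains the
value zero exactly for homogeneous groups. Under moment assumptions, it yields a
consistent test for a common cost of bounded norm from noisy snapshots.
\item For all remaining systems, which include every system with fewer inputs
than states, and for each horizon, we find an open set of costs whose second
moments can be imitated exactly by heterogeneous groups.
\end{enumerate}

Section~\ref{sec:problem} formulates the problem and states the classification.
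Sections~\ref{sec:exact} and~\ref{sec:noisy} show how homogeneity is verified
from exact and from noisy data, respectively. Section~\ref{sec:negative} proves
the converse. Examples, including the lower bound on the horizon, are discussed
in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} concludes.

\textit{Notation:} The symbols $\succeq$ and $\succ$ refer to the Loewner order
on symmetric matrices, and ``definite'' means positive or negative definite. We
write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius
norm. The cone generated by a set consists of the finite nonnegative
combinations of its elements.

\section{Problem formulation, rigidity, and classification}\label{sec:problem}

As in \cite{ZR}, let $A\in\mR^{n\times n}$ be invertible, let
$B\in\mR^{n\times m}$ have full column rank, and let $(A,B)$ be controllable.
For $N\ge2$, let $\cX$ be the vector space of trajectories $x=(x_1,\dots,x_N)$
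of $x_{t+1}=Ax_t+Bu_t$. The inputs are determined by $x$. For $Q\succeq0$, we
call $x$ \emph{$Q$-optimal} if it minimizes
\[
J_Q(x):=\sum_{t=1}^N x_t^TQx_t+U(x),\qquad U(x):=\sum_{t=1}^{N-1}\|u_t\|^2,
\]
among trajectories with the same $x_1$. The minimum is $x_1^TP_1^Qx_1$, where
$\{P^Q_t\}$ solves the Riccati equation with $P^Q_N=Q$, and the minimizer obeys
\begin{equation}\label{eq:cl}
x_{t+1}=(I+BB^TP^Q_{t+1})^{-1}Ax_t,\qquad u_t=-B^TP^Q_{t+1}x_{t+1}.
\end{equation}
Thus the \emph{regret} $R_Q(x):=J_Q(x)-x_1^TP_1^Qx_1$ is nonnegative, and it
vanishes exactly when $x$ is $Q$-optimal.

A \emph{group} is a finite family $x^1,\dots,x^M$ in which each $x^i$ is
$Q_i$-optimal for some $Q_i\succeq0$. It is \emph{$Q$-homogeneous} if all its
members are $Q$-optimal, \emph{homogeneous} if this holds for some $Q\succeq0$,
and \emph{heterogeneous} otherwise. The snapshot $Y_t$ has the columns
$x_t^1,\dots,x_t^M$ in unknown order. The method of \cite{ZR} uses the snapshots
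only through the \emph{Gram matrices}
\[
G_t:=Y_tY_t^T=\sum_{i=1}^M x_t^ix_t^{iT},\qquad t=1,\dots,N .
\]

\begin{problem}[Verifying homogeneity]
Given $(A,B)$ and the Gram matrices of a group, decide whether the group is
homogeneous.
\end{problem}

\begin{definition}[Rigidity]
The system $(A,B)$ is \emph{rigid at horizon $N$} if every group that has the
same Gram matrices as some homogeneous group is itself homogeneous.
\end{definition}

\begin{theorem}[Classification]\label{thm:main}
The following are equivalent:
\begin{enumerate}[(a)]
\item $(A,B)$ is rigid at some horizon $N\ge2$;
\item $(A,B)$ is rigid at every horizon $N\ge4n+4$;
\item $ABB^T$ is symmetric and definite, or $n=2$ and $ABB^T$ is
skew-symmetric.
\end{enumerate}
\end{theorem}

That (c) implies (b) follows from Theorem~\ref{thm:sym} and
Proposition~\ref{prop:skew}, and that (a) implies (c) follows from
Theorem~\ref{thm:negative}.

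To prepare for the proofs, we recall two objects from \cite{ZR}. The domain
$\mathscr D$ consists of the positive semidefinite $(Q,\{P_t\}_{t=1}^N)$ with
$P_N=Q$ and
\begin{equation}\label{eq:lmi}
\begin{bmatrix}B^TP_{t+1}B+I&B^TP_{t+1}A\\
A^TP_{t+1}B&A^TP_{t+1}A+Q-P_t\end{bmatrix}\succeq0,\qquad t=1,\dots,N-1,
\end{equation}
and the objective is $H(Q,\{P_t\}):=\sum_{t=1}^N\tr(QG_t)-\tr(P_1G_1)$. The
domain contains $(Q,\{P^Q_t\})$ for every $Q\succeq 0$. Part (a) below is a
variant of \cite[Lem.~3.1]{ZR}.

\begin{lemma}\label{lem:regret}
(a) For every group and every $(Q,\{P_t\})\in\mathscr D$,
\[
\sum_iR_Q(x^i)\le H(Q,\{P_t\})+\sum_iU(x^i),
\]
with equality if $P_t=P^Q_t$ for all $t$.

(b) A homogeneous group with the Gram matrices of a $\bar Q$-homogeneous group
is $\bar Q$-homogeneous.
\end{lemma}

\begin{proof}
Evaluating the quadratic form \eqref{eq:lmi} at $(u_t,x_t)$ and summing along a
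$Q$-optimal trajectory gives $P_1\preceq P_1^Q$. This proves (a). For (b), let
the first group be $Q$-homogeneous, and let $U$ and $\bar U$ be the total
energies of the two groups. The numbers $h:=H(Q,\{P_t^Q\})$ and
$\bar h:=H(\bar Q,\{P_t^{\bar Q}\})$ are the same for both groups. By (a),
$h+U=0\le h+\bar U$ and $\bar h+\bar U=0\le\bar h+U$. Hence $U=\bar U$, and the
total $\bar Q$-regret $\bar h+U$ of the first group is zero.
\end{proof}

In particular, if the total energy is known, then homogeneity can be decided for
every system and horizon. Any failure of rigidity is therefore due to
indistinguishability.

We also need a standard interpolation fact.

\begin{lemma}\label{lem:interp}
If $Y,Z\in\mR^{n\times k}$ and $Y^TZ$ is symmetric and positive definite, then
$SY=Z$ for some $S\succ0$.
\end{lemma}

\begin{proof}
Take $S=Z(Y^TZ)^{-1}Z^T+I-Y(Y^TY)^{-1}Y^T\succeq0$. If $v^TSv=0$, then $v=Yc$
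with $Z^TYc=0$, so $v=0$.
\end{proof}

Finally, whenever $m=n$, we use $B^{-1}x_t$ as the state. Then $B$ becomes $I$
and $A$ becomes $B^{-1}(ABB^T)B^{-T}$, which is symmetric, definite, or
skew-symmetric exactly when $ABB^T$ is. Note that (c) forces $m=n$. In these
coordinates, differentiating $J_Q$ shows that $x$ is $Q$-optimal if and only if
\begin{equation}\label{eq:EL}
Ax_{t-1}+A^Tx_{t+1}=(I+Q+A^TA)x_t,\quad t=2,\dots,N,
\qquad\text{where } x_{N+1}:=Ax_N .
\end{equation}
The additional Gram matrix $G_{N+1}:=AG_NA^T$ is known from the data.

\section{Verifying homogeneity in the noiseless case}\label{sec:exact}

\subsection{The symmetric case}

Let $ABB^T$ be symmetric and definite. The substitution $x_t\mapsto(-1)^tx_t$
changes the sign of $A$ and preserves costs and Gram matrices. We may therefore
assume that
\begin{equation}\label{eq:normal}
B=I,\qquad A\succ0 .
\end{equation}

Let us first describe the idea. By Lemma~\ref{lem:regret}, $-H$ is a lower bound
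on the unobserved energy, and we seek a matching upper bound. It turns out that
the energy is, up to known terms, the integral of a fixed function against a
nonnegative measure, and that the data provide $N-1$ moments of this measure.
For a homogeneous group the measure has at most $2n$ atoms, so that finitely
many moments determine it.

\begin{lemma}\label{lem:modes}
Let $V\succeq2I$ and $z_{t-1}+z_{t+1}=Vz_t$ for $t=2,\dots,N$. There is a finite
nonnegative measure $\sigma$, supported on the $r>0$ for which $r+1/r$ is an
eigenvalue of $V$, such that for $t=2,\dots,N$,
\begin{align}
\|z_{t+1}\|^2-2\|z_t\|^2+\|z_{t-1}\|^2&=\int r^{2t-4}\,d\sigma(r),
\label{eq:m1}\\
\|z_t-z_{t-1}\|^2-\|z_{t+1}-z_t\|^2&=\int\frac{1-r}{1+r}\,r^{2t-4}\,d\sigma(r).
\label{eq:m2}
\end{align}
If $V\succ2I$ and $z\ne0$, then $\sigma\neq0$.
\end{lemma}

\begin{proof}
Both sides are additive over an orthonormal eigenbasis of $V$, so let $V$ be a
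scalar. If $V=2$, then $z_t=\alpha+\beta t$, and we put the mass $2\beta^2$ at
$r=1$. Otherwise $z_t=\sum_r\alpha_rr^t$, where $r$ runs over the two roots of
$r+1/r=V$. Their product is one. Hence, up to additive constants,
\[
z_t^2=\sum_r\alpha_r^2r^{2t},\qquad
(z_{t+1}-z_t)^2=\sum_r\alpha_r^2(r-1)^2r^{2t}.
\]
Put the mass $\alpha_r^2(r-1/r)^2r^4$ at $r$. Then \eqref{eq:m1} is immediate,
and \eqref{eq:m2} follows from
$(r-1)^2(r^{-2}-1)=(r-1/r)^2(1-r)/(1+r)$.
\end{proof}

Define the linear functions of the data
\begin{align*}
d_k&:=\tr\big[A(G_{k+3}-2G_{k+2}+G_{k+1})\big],\qquad k=0,\dots,N-2,\\
L_0&:=\sum_{t=1}^{N-1}\tr\big[(I-A)(G_{t+1}-AG_t)\big]
+(N-1)\tr\big[A(I-A)^2G_N\big],
\end{align*}
and let
\[
f(r):=\frac{1-r}{1+r}\sum_{k=0}^{N-2}(k+1)r^{2k}.
\]

\begin{lemma}[Energy representation]\label{lem:energy}
Assume \eqref{eq:normal}. For every group there is a finitely supported
nonnegative measure $\sigma$ on $(0,\infty)$ such that
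\[
d_k=\int r^{2k}d\sigma,\quad k=0,\dots,N-2,
\qquad\text{and}\qquad \sum_iU(x^i)=L_0+\int f\,d\sigma .
\]
For $\bar Q$-homogeneous groups, $\sigma$ can be taken to be supported on a set
of at most $2n$ points that depends only on $A$ and $\bar Q$.
\end{lemma}

\begin{proof}
By additivity, it suffices to consider one $Q$-optimal trajectory. By
\eqref{eq:EL}, $z_t:=A^{1/2}x_t$ satisfies the recursion in
Lemma~\ref{lem:modes} with
\[
V=A+A^{-1}+A^{-1/2}QA^{-1/2}\succeq2I .
\]
This gives the claim about the support, and \eqref{eq:m1} gives the formula for
$d_k$. Next, let $e_t:=\|z_{t+1}-z_t\|^2$. Expanding the squares, we get
\[
\|u_t\|^2=e_t+x_{t+1}^T(I-A)x_{t+1}-x_t^T(I-A)Ax_t,
\qquad e_N=x_N^TA(I-A)^2x_N .
\]
Moreover, by summation by parts and \eqref{eq:m2},
\[
\sum_{t=1}^{N-1}e_t=(N-1)e_N+\sum_{t=2}^N(t-1)(e_{t-1}-e_t)
=(N-1)e_N+\int f\,d\sigma .
\]
Together, these identities give the formula for the energy.
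\end{proof}

Every even polynomial majorant of $f$ of degree at most $2N-4$ now bounds the
energy from above. Therefore, let
\[
\mathscr M:=\Big\{p\in\mR^{N-1}:\sum_{k=0}^{N-2}p_kr^{2k}\ge f(r)
\text{ for all }r\ge0\Big\},\qquad L(p):=L_0+\sum_{k=0}^{N-2}p_kd_k,
\]
and consider the problem
\begin{equation}\label{eq:sdp}
\text{minimize }\ H(Q,\{P_t\})+L(p)\qquad
\text{subject to }\ (Q,\{P_t\})\in\mathscr D,\quad p\in\mathscr M .
\end{equation}
After multiplication by $1+r$, the condition $p\in\mathscr M$ says that a
univariate polynomial is nonnegative on a half-line. This is semidefinite
representable \cite{nesterov}. Thus \eqref{eq:sdp} is a semidefinite program,
and its size does not depend on $M$. To show that the bound is tight, we use the
classical Hermite interpolation device from the theory of Chebyshev--Markov
inequalities \cite{KS}.

\begin{theorem}\label{thm:sym}
Assume \eqref{eq:normal} and $N\ge4n+2$. For every group and every feasible
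point of \eqref{eq:sdp},
\begin{equation}\label{eq:cert}
0\le\sum_iR_Q(x^i)\le H(Q,\{P_t\})+L(p).
\end{equation}
Moreover, for every $\bar Q\succeq0$ there is $\bar p\in\mathscr M$ such that
$H(\bar Q,\{P_t^{\bar Q}\})+L(\bar p)=0$ for all $\bar Q$-homogeneous groups.
Consequently, a group is homogeneous if and only if the objective of
\eqref{eq:sdp} vanishes at a feasible point, and $(A,B)$ is rigid at horizon
$N$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:energy} gives $\sum_iU(x^i)\le L(p)$, so \eqref{eq:cert} follows
from Lemma~\ref{lem:regret}(a).

Given $\bar Q$, choose distinct $r_1,\dots,r_{2n}>0$ that include the support
points in Lemma~\ref{lem:energy}. Let $g(s):=f(\sqrt s)$ and
$\chi(s):=\prod_j(s-r_j^2)$. Let $h$ be the polynomial of degree less than $4n$
that has the same values and first derivatives as $g$ at the points $r_j^2$.
Then $(g-h)/\chi^2$ extends continuously to $[0,\infty)$. It is bounded above by
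a constant $c$, since $g\le0$ on $[1,\infty)$ and $h/\chi^2\to0$ at infinity.
The polynomial $h+c\chi^2$ has degree at most $4n\le N-2$, majorizes $g$, and
equals $g$ at each $r_j^2$. Its coefficient vector $\bar p$ thus lies in
$\mathscr M$, and $L(\bar p)=\sum_iU(x^i)$ for every $\bar Q$-homogeneous group.
By the equality case of Lemma~\ref{lem:regret}(a), the objective vanishes.

Conversely, if the objective vanishes at a feasible point, then the group is
$Q$-homogeneous by \eqref{eq:cert}. Rigidity follows because \eqref{eq:sdp}
depends on the group only through its Gram matrices.
\end{proof}

\begin{remark}
The conclusion is stable. At $(\bar Q,\{P_t^{\bar Q}\},\bar p)$, the right-hand
side of \eqref{eq:cert} is a fixed linear function of the data. It vanishes at
the Gram matrices $\bar G_t$ of any $\bar Q$-homogeneous group. Hence every
group satisfies $\sum_iR_{\bar Q}(x^i)\le c\max_t\|G_t-\bar G_t\|_F$, with $c$
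depending only on $A$, $\bar Q$ and $N$. No bound on the $Q_i$ is needed.
\end{remark}

\subsection{The planar exception}

The second case in Theorem~\ref{thm:main}(c) describes agents that, without
control, make a quarter turn in each step. Here the recursion of
Lemma~\ref{lem:modes} holds along every second time instant.

\begin{proposition}\label{prop:skew}
If $n=2$ and $ABB^T$ is skew-symmetric, then $(A,B)$ is rigid at every horizon
$N\ge12$.
\end{proposition}

\begin{proof}
We may take $B=I$ and $A=aJ$, where $a>0$ and $J$ is a rotation by $\pm\pi/2$.
For a $Q$-optimal $x$, let $\xi_t:=J^{-t}x_t$. The sums
$\sum_i\xi_t^i\xi_t^{iT}$, $t\le N+1$, are determined by the data, and
\eqref{eq:EL} reads
\[
\xi_{t-1}+\xi_{t+1}=V_t\xi_t,\qquad \xi_{N+1}=a\xi_N,\qquad
V_t:=\frac{(1+a^2)I+J^{-t}QJ^t}{a}\succeq2I .
\]
Put $V:=V_N$, $\gamma:=\det V$ and $\omega:=\gamma-2\ge2$. Since
$V_{t\pm1}=J^TV_tJ=\gamma V_t^{-1}$, we have
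\begin{gather}
\xi_{t-2}+\xi_{t+2}=\omega\xi_t,\qquad t=3,\dots,N-1,\label{eq:two}\\
\xi_{N-1}=(V-aI)\xi_N,\qquad
\xi_{N-2}=\big((\gamma-1)I-a\gamma V^{-1}\big)\xi_N .\label{eq:last}
\end{gather}
If $\omega=2$, then $V=2I$, $a=1$, and $\xi_t$ is constant.

Consider a group with the Gram matrices of a $\bar Q$-homogeneous group, and let
$\bar V,\bar\gamma,\bar\omega$ correspond to $\bar Q$. Discard the zero
trajectories; the others have $\xi_N\ne0$ by \eqref{eq:cl}. By \eqref{eq:two},
Lemma~\ref{lem:modes} applies, with the matrix $\omega I$, to the seven vectors
$\xi_{N-11},\xi_{N-9},\dots,\xi_{N+1}$ of each agent. By \eqref{eq:m1}, the sum
of the resulting measures has the same moments of orders $0,2,\dots,8$ for both
groups. The integral of $(r^4-(\bar\omega^2-2)r^2+1)^2$ is zero for the
homogeneous group, and hence for both. So every agent either has
$\omega=\bar\omega$, or has $\omega=2$ and constant $\xi_t$.

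For each agent, let $Z:=\xi_N\xi_N^T$ and define
\begin{align*}
C_t&:=\frac{\xi_t\xi_t^T+\bar\omega^2\xi_{t-2}\xi_{t-2}^T
-\xi_{t-4}\xi_{t-4}^T}{2\bar\omega},\qquad t=N,N+1,\\
\Theta&:=\tr\Big[\bar V^{-1}\Big(\frac{C_{N+1}}a+aZ\Big)
+\bar V\,\frac{(\bar\gamma-1)Z-C_N}{a\bar\gamma}-2Z\Big].
\end{align*}
If $\omega=\bar\omega$, then $C_t$ is the symmetric part of $\xi_t\xi_{t-2}^T$
by \eqref{eq:two}. Using \eqref{eq:last}, and the Cayley--Hamilton theorem for
the matrix $\bar V^{-1}V$ of determinant one, we get
\[
\Theta=\xi_N^T(\bar V^{-1}V+V^{-1}\bar V-2I)\xi_N
=\big(\tr(\bar V^{-1}V)-2\big)\|\xi_N\|^2 .
\]
If $\omega=2$, then $a=1$ and $C_t=\bar\omega Z/2$, and so
\[
\Theta=\tfrac12\xi_N^T(\bar\gamma\bar V^{-1}+\bar V-4I)\xi_N
=\big(\tfrac12\tr\bar V-2\big)\|\xi_N\|^2 .
\]
In both cases $\Theta\ge0$, with equality if and only if $V=\bar V$. The sum of
$\Theta$ over the agents is determined by the Gram matrices, and it is zero for
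the $\bar Q$-homogeneous group. Therefore every remaining agent has $V=\bar V$,
that is, $Q_i=\bar Q$.
\end{proof}

\section{Verifying homogeneity in the noisy case}\label{sec:noisy}

We return to the symmetric case, in the coordinates \eqref{eq:normal}. The
columns of $Y_t$ are now $x_t^i+v_t^i$, in unknown order.

\begin{assumption}[I.I.D.\ agents]\label{ass:agents}
The pairs $(x_1^i,Q_i)$ are i.i.d., with $Q_i\succeq0$ and
$\mE\|x_1^i\|^2<\infty$, and $x^i$ is $Q_i$-optimal.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
The $v_t^i$ are i.i.d.\ and independent of the agents. They have zero mean,
known covariance $\Sigma$, and finite fourth moments.
\end{assumption}

Following \cite{ZR}, we fix a bound $\varphi>0$ for the common cost and correct
the Gram matrices for the noise. Let $T_M$ be the optimal value of
\eqref{eq:sdp} when $G_t$ is replaced by $\hat G_t:=Y_tY_t^T/M-\Sigma$ for
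$t\le N$, and the constraints $\|Q\|_F^2\le\varphi$ and $\|p\|\le\log M$ are
added. If this problem is infeasible, let $T_M:=\infty$.

\begin{theorem}[Consistent test]
Assume \eqref{eq:normal}, $N\ge4n+2$, and Assumptions~\ref{ass:agents}
and~\ref{ass:noise}. If there is $\bar Q\succeq0$ with
$\|\bar Q\|_F^2\le\varphi$ such that $x^1$ is almost surely $\bar Q$-optimal,
then $\mathbb P(T_M\le M^{-1/4})\to1$ as $M\to\infty$. Otherwise, this
probability tends to zero.
\end{theorem}

\begin{proof}
Since $B=I$, \eqref{eq:cl} gives $\|x_{t+1}\|\le\|Ax_t\|$, so $x^i$ has finite
second moments. Let $G_t$ be the noiseless Gram matrices. Then
$\hat G_t-G_t/M$ is the average of the i.i.d.\ matrices
$x_t^iv_t^{iT}+v_t^ix_t^{iT}+v_t^iv_t^{iT}-\Sigma$, which are centered and
square integrable. Hence it is $O_p(M^{-1/2})$. The points of $\mathscr D$ with
$\|Q\|_F^2\le\varphi$ form a compact set \cite[Lem.~4.1]{ZR}. Therefore the
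empirical objective differs from $(H+L)/M$ by $O_p(M^{-1/2}\log M)$, uniformly
on the feasible set.

In the first case, the point $(\bar Q,\{P_t^{\bar Q}\},\bar p)$ of
Theorem~\ref{thm:sym} is feasible for large $M$, and the claim follows. In the
second case, $Q\mapsto\mE R_Q(x^1)$ is continuous and positive on the compact
set $\{Q\succeq0:\|Q\|_F^2\le\varphi\}$, so it has a minimum $\delta>0$. Since
$R_Q$ is a quadratic form whose coefficients are continuous in $Q$, the law of
large numbers for $R_Q(x^i)$ is uniform on this set. By \eqref{eq:cert},
$T_M\ge\delta-o_p(1)$.
\end{proof}

\section{On heterogeneous groups that look homogeneous}\label{sec:negative}

We now show that no other system is rigid. Fix $N\ge2$, and let
\[
\Gamma(x):=(x_tx_t^T)_{t=1}^N,\qquad \cV:=\spn\{\Gamma(x):x\in\cX\}.
\]
Let $\cC\subset\cV$ be the cone generated by the $\Gamma(x)$ for which $x$ is
$Q$-optimal for some $Q\succ0$. Multiples of optimal trajectories are optimal,
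so each point of $\cC$ is the Gram sequence of a group. Interiors are taken
relative to $\cV$.

The certificates of Section~\ref{sec:exact} are hyperplanes that support $\cC$
at the homogeneous Gram sequences. We will show that, for the remaining systems,
some homogeneous Gram sequences lie in the interior of $\cC$. To this end, we
pass to a high-gain limit in which the optimal feedback is time-invariant, and
rule out supporting hyperplanes there.

\subsection{A high-gain limit}

By the Brunovsk\'y normal form \cite{brunovsky}, there are integers
$\nu_1\ge\dots\ge\nu_m\ge1$ with sum $n$, and state coordinates $x^{k,j}$,
$1\le k\le m$, $0\le j<\nu_k$, in which $\cX$ consists of the trajectories
\[
x_t^{k,j}=z^k_{t+j}
\]
with arbitrary scalar sequences $z^1,\dots,z^m$. Let $y(x):=(x^{k,0})_k$ and
$w(x):=(x^{k,\nu_k-1})_k$ collect the first and the last entries of the chains
of a state $x$. The input is
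\begin{equation}\label{eq:input}
u_t=Cw(x_{t+1})+Ey(x_t)+Fx_t,
\end{equation}
where $C$ is invertible and $F$ acts only on coordinates with $j\ge1$. The
matrix $E$ is also invertible. Indeed, if $Ea=0$, then the state with $y(x)=a$
and all other coordinates zero moves to the origin with zero input. So $Ax=0$,
and $a=0$. We put $\Xi:=-C^TE$. For $m=n$, we use the coordinates with $B=I$, so
that $C=I$, $E=-A$ and $\Xi=A$.

Let $\Lambda_\eps:=\diag(\eps^{\nu_1},\dots,\eps^{\nu_m})$. For $\eps>0$, the
equation $S\Xi\Xi^TS=\Lambda_\eps^2$ has a solution $S\succ0$, for which
$\Lambda_\eps^{-1}S\Xi$ is orthogonal. Fix a sequence $\eps\downarrow0$ along
which these matrices converge to an orthogonal matrix $T_0$. All limits below
are taken along this sequence. Define
\[
\cT:=\{T:\ \Lambda_\eps^{-1}S_\eps\Xi\to T\text{ for some matrices }
S_\eps\succ0\}.
\]
Thus $T_0\in\cT$, and $S_\eps=\eps^{\nu_1+1}I$ shows that $0\in\cT$. Let $\Pi$
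be the coordinate projection of $\mR^m$ onto the indices $k$ with
$\nu_k=\nu_m$. Then
\begin{equation}\label{eq:Tab}
b^T\Pi\Xi a>0\quad\Longrightarrow\quad Ta=b\ \text{ for some }T\in\cT .
\end{equation}
To see this, take
$S_\eps=\Lambda_\eps bb^T\Lambda_\eps/(b^T\Lambda_\eps\Xi a)+\eps^{\nu_1+1}I$
for small $\eps$. Since $\eps^{-\nu_m}\Lambda_\eps\to\Pi$, the limit is
$T=bb^T\Pi\Xi/(b^T\Pi\Xi a)$.

By a \emph{limit law} we mean a recursion on $\cX$ of the form
\begin{equation}\label{eq:law}
w(x_{t+1})=Ty(x_t)+Kx_t,\qquad t=1,\dots,N-1,
\end{equation}
where $T\in\cT$, and row $k$ of $K$ acts only on coordinates $(l,j)$ with
$1\le j\le\nu_k$. Let $\cL$ be the set of all solutions of limit laws. Finally,
let $\mathcal S_\eps$ be the automorphism of $\cX$ given by
$z_s^k\mapsto\eps^sz_s^k$. Equivalently, $x_t\mapsto\eps^tD_\eps x_t$, where
$D_\eps$ multiplies coordinate $(k,j)$ by $\eps^j$. It induces a linear
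automorphism of $\cV$.

\begin{lemma}\label{lem:scaling}
For every limit law there are $Q_\eps\succ0$ with the following property. For
each solution $x$ of the law, there are $\tilde x^\eps\in\cX$ such that
$\tilde x^\eps_1=x_1$, $\tilde x^\eps\to x$, and $\mathcal S_\eps\tilde x^\eps$
is $Q_\eps$-optimal.
\end{lemma}

\begin{proof}
Let $\Lambda_\eps^{-1}S_\eps\Xi\to T$. The matrices
$K_\eps:=\Lambda_\eps KD_\eps^{-1}$ are bounded, since their nonzero entries
carry the factors $\eps^{\nu_k-j}$ with $j\le\nu_k$. Take
$v_t:=w(x_{t+1})-K_\eps x_t$ as a new input. Coordinates of $x_t$ with $j\ge1$
reappear in $x_{t+1}$, so $v_t=Z_\eps x_{t+1}$ for a matrix $Z_\eps$. For
$Q=Z_\eps^TS_\eps^{-1}Z_\eps$, the cost is
\[
x_1^TQx_1+\sum_{t=1}^{N-1}\big(v_t^TS_\eps^{-1}v_t+\|u_t\|^2\big).
\]
Here $u_s$ is a linear function of $x_1,v_1,\dots,v_s$ with bounded
coefficients, and the coefficient of $v_s$ is $C$. Hence optimality is
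equivalent to
\begin{equation}\label{eq:stat}
v_t=-S_\eps\Big(C^Tu_t+\sum_{s>t}M^\eps_{ts}u_s\Big),\qquad t=1,\dots,N-1,
\end{equation}
with bounded matrices $M^\eps_{ts}$. Now write the trajectory as
$\mathcal S_\eps\tilde x$. By \eqref{eq:input},
\[
v_t=\eps^t\Lambda_\eps\big(w(\tilde x_{t+1})-K\tilde x_t\big),\qquad
u_t=\eps^t\big(Ey(\tilde x_t)+O(\eps)\tilde x\big),
\]
where $O(\eps)$ denotes a linear map with norm of order $\eps$. The matrices
$\Lambda_\eps^{-1}S_\eps$ converge to $T\Xi^{-1}$, so \eqref{eq:stat} becomes
\[
w(\tilde x_{t+1})-K\tilde x_t
=\Lambda_\eps^{-1}S_\eps\Xi\,y(\tilde x_t)+O(\eps)\tilde x .
\]
For given $\tilde x_1$, this is a square linear system in
$w(\tilde x_2),\dots,w(\tilde x_N)$. Its coefficients converge to those of
\eqref{eq:law}, which is uniquely solvable. Therefore the solution maps
converge. For fixed $\eps$, the solution map is continuous in $Q$, so we can
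take $Q_\eps=Q+\delta_\eps I$ with $\delta_\eps>0$ sufficiently small.
\end{proof}

Under the law with $T=T_0$ and $K=0$, the map $x_t\mapsto x_{t+1}$ is
orthogonal. Its solutions starting from the standard basis thus have the Gram
sequence $(I,\dots,I)$. A hyperplane that supports the cone generated by
$\Gamma(\cL)$ at this point is given by symmetric matrices $W_t$ such that the
bilinear form $W(x,x'):=\sum_{t=1}^Nx_t^TW_tx_t'$ satisfies
\begin{equation}\label{eq:support}
W(x,x)\ge0\ \text{ for all }x\in\cL,\qquad \sum_{t=1}^N\tr W_t=0 .
\end{equation}
Such a form is positive semidefinite on the solution space of each limit law.
Consequently,
\begin{equation}\label{eq:CS}
W(x,x)=0\ \text{ and $x,x'$ solve the same limit law}
\quad\Longrightarrow\quad W(x,x')=0 .
\end{equation}

\subsection{Absence of supporting hyperplanes}

\begin{lemma}\label{lem:under}
If $m<n$, then \eqref{eq:support} implies that $W$ vanishes on $\cX\times\cX$.
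\end{lemma}

\begin{proof}
We have $\nu_1\ge2$. For $\rho\ne0$ and $\zeta\in\mR^m$, let $x[\rho,\zeta]$ be
the trajectory with $z^k_s=\rho^s\zeta_k$.

\emph{Step 1: there is a set $\mathcal R$ of at least $\nu_1$ nonzero reals such
that $W(x,x)=0$ for all $x=x[\rho,\zeta]$ with $\rho\in\mathcal R$.}

Suppose that $\nu_1=2$, and let $\mathcal R=\{\pm1\}$. If $\zeta_1\ne0$, then
$x[\rho,\zeta]$ solves a limit law in which $T=0$ and $K$ acts only on
coordinate $(1,1)$. So $W(x,x)\ge0$, and by continuity this holds for all
$\zeta$. Let $\rho$ be uniform on $\mathcal R$, and let $\zeta$ be an
independent standard Gaussian vector. Then $\mE x_tx_t^T=I$, so
$\mE W(x,x)=0$ by \eqref{eq:support}. The claim follows by continuity.

Suppose that $\nu_1\ge3$, and consider $z_s^k=\zeta_k\cos(\omega s+\phi)$ with
$\zeta_1\ne0$ and $0<\omega<\pi$. If $\nu_k=1$, then $z^k_{t+\nu_k}$ is a fixed
multiple of $z^1_{t+1}$. If $\nu_k\ge2$, it is a fixed linear combination of
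$z^1_{t+1}$ and $z^1_{t+2}$. Hence this trajectory solves a limit law with
$T=0$. Let $\omega$, $\phi$ and $\zeta$ be independent, uniform on $(0,\pi)$,
uniform on $(0,2\pi)$, and standard Gaussian, respectively. Then
$\mE x_tx_t^T=I/2$. As before, $W(x,x)=0$ for all these trajectories. Extend $W$
complex bilinearly. The coefficient of $e^{2\mathrm i\phi}$ shows that
$W(x[\rho,\zeta],x[\rho,\zeta])=0$ for $\rho=e^{\mathrm i\omega}$. This
expression is a polynomial in $\rho$, so we can take
$\mathcal R=\mR\setminus\{0\}$.

\emph{Step 2: $W(x[\rho,\zeta],x')=0$ for all $\rho\in\mathcal R$, all $\zeta$,
and all $x'\in\cX$.}

Fix $\rho\in\mathcal R$. Let $\lambda\neq0$, and let $\eta\in\mR^m$ satisfy
$\eta_1=\rho\zeta_1\ne0$. Both $x[\rho,\zeta]$ and $x[\lambda,\eta]$ solve
\eqref{eq:law} with $Kx_t=\kappa x_t^{1,1}$, where $\kappa\in\mR^m$, provided
that
\[
\Lambda_\rho\zeta=T\zeta+\kappa\eta_1,\qquad
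\Lambda_\lambda\eta/\lambda=T\eta/\lambda+\kappa\eta_1 .
\]
Such a $\kappa$ exists if $Ta=b$, where $a:=\eta/\lambda-\zeta$ and
$b:=\Lambda_\lambda\eta/\lambda-\Lambda_\rho\zeta$. By \eqref{eq:Tab}, it is
thus enough that $b^T\Pi\Xi a>0$. As $\lambda\to0$,
\[
\lambda\,b^T\Pi\Xi a\ \longrightarrow\
\Delta:=(\iota\eta-\rho^{\nu_m}\zeta)^T\Pi\Xi\eta,
\]
where $\iota=1$ if $\nu_m=1$, and $\iota=0$ otherwise. Regard $\Delta$ as a
polynomial in $\eta,\zeta_2,\dots,\zeta_m$, with $\zeta_1=\eta_1/\rho$. It is
not the zero polynomial. Indeed, for $m\ge2$ the coefficient of $\zeta_m$ is
$-\rho^{\nu_m}(\Xi\eta)_m$, and for $m=1$ we have
$\Delta=-\rho^{n-1}\Xi\eta^2$.

Whenever $\eta_1\Delta\ne0$, \eqref{eq:CS} therefore gives
$W(x[\rho,\zeta],x[\lambda,\eta])=0$ for all small $\lambda$ with the sign of
$\Delta$. This is a polynomial identity, so it holds for all $\lambda$ and all
$\eta,\zeta$ with $\eta_1=\rho\zeta_1$. By scaling $\eta$ and by continuity, it
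holds for all $\eta$ and $\zeta$. The trajectories $x[\lambda,\eta]$ span $\cX$,
since Vandermonde matrices are invertible. This proves the claim.

\emph{Step 3.} Since $\mathcal R$ has at least $\nu_1$ elements, the states
$x[\rho,\zeta]_t$ with $\rho\in\mathcal R$ and $\zeta\in\mR^m$ span $\mR^n$ for
each $t$. Suppose that $t\ge2$ and that $W_s=0$ for all $s>t$, which is vacuous
for $t=N$. Applying Step~2 to trajectories with $x'_s=0$ for $s<t$ and
$x'_t\in\img B$ gives $W_tB=0$. Hence
$x_t^TW_tx_t'=x_{t-1}^TA^TW_tAx'_{t-1}$ for all $x,x'\in\cX$. We can thus
replace $(W_{t-1},W_t)$ by $(W_{t-1}+A^TW_tA,0)$ without changing $W$ on
$\cX\times\cX$. After doing so for $t=N,\dots,2$, only $W_1$ remains. Step~2
with arbitrary $x_1'$ then gives $W_1=0$.
\end{proof}

\begin{lemma}\label{lem:full}
If $m=n$ and condition (c) of Theorem~\ref{thm:main} fails, then
\eqref{eq:support} implies that $W=0$.
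\end{lemma}

\begin{proof}
We have $B=I$ and $n\ge2$. The choice $S_\eps=\eps S$ shows that
$x_{t+1}=SAx_t$ is a limit law for every $S\succ0$. By Lemma~\ref{lem:interp},
for matrices $X$ and $\Omega$, the trajectories $x_t=X\Omega^tc$ all solve the
same limit law if
\begin{equation}\label{eq:XO}
(AX)^TX\Omega\ \text{ is symmetric and positive definite.}
\end{equation}
We must show that $\Psi(\lambda):=\sum_{t=1}^N\lambda^tW_t$ vanishes
identically.

\emph{Case 1: $A+A^T\ne0$.} For $x_t=\rho^tv$ and $x'_t=(\rho')^tv'$, we have
$W(x,x')=v'^T\Psi(\rho\rho')v$. By \eqref{eq:XO}, $x\in\cL$ if
$\rho\,v^TAv>0$. The vectors with $v^TAv\ne0$ are dense, so
$\Psi(\lambda)\succeq0$ for $\lambda>0$. Since $\tr\Psi(1)=0$, it follows that
$\Psi(1)=0$.

A nonzero quadratic form vanishes identically on at most two hyperplanes. Hence,
for a dense set of $v$, we have $v^TAv\ne0$ and there is $v_0\perp A^Tv$ with
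$v_0^TAv_0\ne0$. Fix such a $v$, and let $\rho$ be the sign of $v^TAv$, so that
$W(x,x)=0$. For $X=[v,\ v']$ and $\Omega=\diag(\rho,\rho\lambda)$, condition
\eqref{eq:XO} reads
\[
v'\perp(\lambda A-A^T)v,\qquad
\lambda\,(v^TAv)(v'^TAv')>\lambda^2(v'^TAv)^2 .
\]
For all small $\lambda$ of the appropriate sign, the inequality holds for $v'$
in a fixed neighbourhood of $v_0$. This neighbourhood meets the hyperplane in
the first condition in a nonempty relatively open set. By \eqref{eq:CS},
$v'^T\Psi(\lambda)v=0$ on that set. Therefore $\Psi(\lambda)v$ and
$(\lambda A-A^T)v$ are linearly dependent. Linear dependence is a polynomial
condition, so it holds for all $\lambda$ and all $v$.

For all but finitely many $\lambda$, the matrix $\lambda A-A^T$ is invertible,
and then every nonzero vector is an eigenvector of
$(\lambda A-A^T)^{-1}\Psi(\lambda)$. Thus
\[
\Psi(\lambda)=\psi(\lambda)(\lambda A-A^T)
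\]
with a scalar $\psi(\lambda)$. If $A\ne A^T$, then $\lambda A-A^T$ is symmetric
only for $\lambda=-1$, so $\Psi\equiv0$. If $A=A^T$, then $A$ is indefinite. A
positive semidefinite multiple of $A$ is then zero, and again $\Psi\equiv0$.

\emph{Case 2: $A+A^T=0$.} Then $n$ is even and, by assumption, $n\ge4$. Let
$x[\omega,a,b]$ be the trajectory for which $x_t/\omega^t$ equals $a,b,-a,-b$
when $t\equiv0,1,2,3 \pmod 4$, respectively. It corresponds to $X=[a,\ b]$ and
$\Omega=\omega\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, for
which $(AX)^TX\Omega=\omega(b^TAa)I$. So it lies in $\cL$ if $\omega>0$ and
$b^TAa>0$. With $\Psi_e$ and $\Psi_o$ denoting the even and odd parts of $\Psi$,
\[
W(x[1,a,b],x[\omega,a',b'])=a'^T\Psi_e(\omega)a+b'^T\Psi_o(\omega)b .
\]
In particular, $a^T\Psi_e(1)a+b^T\Psi_o(1)b\ge0$ if $b^TAa>0$. By changing the
sign of $b$ and by continuity, this holds for all $a,b$. Since
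$\tr\Psi(1)=0$, we get $\Psi_e(1)=\Psi_o(1)=0$.

Now fix $a,b$ with $b^TAa>0$. The skew form defined by $A$ is nondegenerate on
$\{Aa,Ab\}^\perp$. Take $a',b'$ in this space with $b'^TAa'>0$, and take
$\omega>0$. Then \eqref{eq:XO} holds for $X=[a,\ b,\ a',\ b']$ and the
corresponding block diagonal $\Omega$. By \eqref{eq:CS},
$a'^T\Psi_e(\omega)a+b'^T\Psi_o(\omega)b=0$. Rescaling $b'$ shows that both
terms vanish. Every nonzero vector of $\{Aa,Ab\}^\perp$ can serve as $a'$ or as
$b'$, and so $\Psi_e(\omega)a$ and $\Psi_o(\omega)b$ lie in $\spn\{Aa,Ab\}$. For
fixed $a\neq0$, the vector $b$ ranges over an open half-space. Since $n\ge4$, it
follows that $\Psi_e(\omega)a\in\spn\{Aa\}$. Hence the symmetric matrix
$\Psi_e(\omega)$ is a multiple of the skew-symmetric matrix $A$, and is
therefore zero. The same argument applies to $\Psi_o(\omega)$.
\end{proof}

We can now prove the main result of this section.

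\begin{theorem}[Exact imitation]\label{thm:negative}
Suppose that condition (c) of Theorem~\ref{thm:main} fails, and let $N\ge2$.
There is a nonempty open set of matrices $\bar Q\succ0$, depending on $N$, with
the following properties.
\begin{enumerate}[(a)]
\item Every $\bar Q$-homogeneous group with $G_1\succ0$ has the same Gram
matrices as a heterogeneous group of at most $Nn(n+1)/2$ agents, all with
positive definite costs and none of them $\bar Q$-optimal.
\item Every group can be enlarged by at most $Nn(n+1)/2$ agents so that it has
the Gram matrices of a $\bar Q$-homogeneous group.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:under} and~\ref{lem:full}, no nonzero linear functional on
$\cV$ supports the cone generated by $\Gamma(\cL)$ at $(I,\dots,I)$. Hence this
is an interior point \cite[Sec.~11]{rockafellar}. By enclosing it in a simplex,
we see that it is also interior to the cone generated by finitely many elements
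of $\Gamma(\cL)$. These span $\cV$, and the point is a combination of them with
strictly positive coefficients. This property persists under small perturbations
of the point and of the generators within $\cV$.

Apply Lemma~\ref{lem:scaling} to each of the generating trajectories. Apply it
also to the $n$ solutions of the law $(T_0,0)$ that start from the standard
basis, and let $\bar Q_\eps$ be the cost obtained for this law. Take $\eps$
small, and apply the automorphism of $\cV$ induced by $\mathcal S_\eps$. We
obtain a $\bar Q_\eps$-homogeneous group, with first Gram matrix
$G^0:=\eps^2D_\eps^2\succ0$, whose Gram sequence is interior to $\cC$.

By \eqref{eq:cl}, the Gram sequence of a $\bar Q$-homogeneous group is a
function $\mathcal G(\bar Q,G_1)$ that is continuous in $\bar Q$ and linear in
$G_1$. Thus $\mathcal G(\bar Q,G^0)$ is interior to $\cC$ for all $\bar Q\succ0$
near $\bar Q_\eps$. Fix such a $\bar Q$. Given $G_1\succ0$, choose $c>0$ with
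$G_1\succeq cG^0$. Then
\[
\mathcal G(\bar Q,G_1)=c\,\mathcal G(\bar Q,G^0)+\mathcal G(\bar Q,G_1-cG^0)
\]
is interior to $\cC$ as well, because the last term lies in $\cC$.

To prove (a), let $\cC'$ be generated by those generators of $\cC$ whose
trajectories are not $\bar Q$-optimal. By \eqref{eq:cl}, optimal trajectories
are continuously parameterized by $(Q,x_N)$, and $u_{N-1}=-B^TQx_N$. The pairs
with $B^T(Q-\bar Q)x_N\ne0$ are dense, and their trajectories are not
$\bar Q$-optimal. So the convex sets $\cC'$ and $\cC$ have the same closure, and
hence the same interior \cite[Thm.~6.3]{rockafellar}. By Carath\'eodory's
theorem, $\mathcal G(\bar Q,G_1)$ is a sum of at most $\dim\cV\le Nn(n+1)/2$
generators of $\cC'$. The resulting group is heterogeneous by
Lemma~\ref{lem:regret}(b).

To prove (b), let $G\in\cV$ be the Gram sequence of the given group. Then
$c\,\mathcal G(\bar Q,I)-G\in\cC$ for large $c$, and Carath\'eodory's theorem
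provides the additional agents.
\end{proof}

\begin{remark}
For $N\ge n+1$, the estimator of \cite{ZR} returns $\bar Q$ as its unique
solution on the heterogeneous group in (a) \cite[Thm.~3.1]{ZR}. The identified
model then fits all Gram matrices exactly, although it predicts the trajectory
of none of the agents.
\end{remark}

\section{Examples and discussions}\label{sec:examples}

Consider first the gradient dynamics $\dot x=\hat Ax+u$ with $\hat A$ symmetric,
sampled with period $\Delta t$. Then $A=e^{\hat A\Delta t}$ and
$B=\int_0^{\Delta t}e^{\hat As}ds$ are commuting positive definite matrices, so
Theorem~\ref{thm:sym} applies. This covers the kinematic point mass in the noisy
experiment of \cite{ZR}. In contrast, the single-input systems in the noiseless
experiment of \cite{ZR} are not rigid at any horizon, and neither is the sampled
double integrator.

The point mass also shows that the horizon in Theorem~\ref{thm:main}(b) must
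grow linearly with $n$. Four agents suffice for this.

\begin{proposition}
The system $A=B=I$ is not rigid at any horizon $N$ with $2\le N\le n$.
\end{proposition}

\begin{proof}
Write $y_k:=x_{N-k}$, so that $y_{-1}=y_0$. Let $Y$ and $Z$ have the columns
$y_k$ and $y_{k+1}-2y_k+y_{k-1}$, respectively, for $k=0,\dots,N-2$. By
\eqref{eq:EL}, $x$ is $Q$-optimal if and only if $QY=Z$. This means that
$y_k=\phi_k(Q)y_0$, where $\phi_k$ is the polynomial of degree $k$ defined by
\[
\phi_{-1}=\phi_0=1,\qquad \phi_{k+1}(q)=(2+q)\phi_k(q)-\phi_{k-1}(q).
\]
For $q=2\cosh\theta-2>0$, the recursion gives $\phi_k(0)=1$ and
\[
\phi_k(q)=\frac{\cosh((k+\frac12)\theta)}{\cosh(\theta/2)},\qquad
\phi_k(-4-q)=(-1)^k\frac{\sinh((k+\frac12)\theta)}{\sinh(\theta/2)} .
\]
Hence $\cosh^2-\sinh^2=1$ yields
\begin{equation}\label{eq:hyp}
(4+q)\phi_k(q)^2=q\,\phi_k(-4-q)^2+4\phi_k(0)^2 .
\end{equation}

Let $\bar Q$ be diagonal with distinct positive entries, the last of which is
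$q$. Take the $\bar Q$-optimal trajectory for which $y_0$ has ones in its first
$N-1$ coordinates and zeros elsewhere. Its last coordinate is identically zero,
since $N\le n$. Moreover, $Y$ has full column rank, so
$Y^TZ=Y^T\bar QY\succ0$. Replacing the last coordinate by $c\,\phi_k(q')$, for
any real $q'$, adds a symmetric matrix of order $c^2$ to $Y^TZ$. By
Lemma~\ref{lem:interp}, the new trajectory is optimal for some positive definite
cost when $c$ is small.

For small $\delta>0$, form four agents in this way, with the last coordinates
$\pm\delta\sqrt q\,\phi_k(-4-q)$ and $\pm2\delta\phi_k(0)$. By \eqref{eq:hyp},
they have the same Gram matrices as four $\bar Q$-optimal agents with the last
coordinates $\pm\delta\sqrt{2+q/2}\,\phi_k(q)$, each taken twice. A trajectory
with a nonzero constant last coordinate is not $\bar Q$-optimal. The first group
is therefore heterogeneous by Lemma~\ref{lem:regret}(b).
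\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have determined when the second moments of unpaired snapshots decide whether a
group of finite-horizon LQ agents shares one cost. For fully actuated systems
with $ABB^T$ symmetric and definite, a horizon linear in the state dimension
suffices, and homogeneity can be verified by convex optimization. Apart from one
planar family, every other system admits exact imitation at every horizon.

The negative result has two limitations. First, it concerns the Gram matrices,
and it does not exclude tests based on higher moments or on the full snapshots.
Second, the imitated costs come from a high-gain limit and depend on the
horizon. We do not claim that one fixed cost can be imitated at all horizons.
Both questions remain open, as does the exact shortest horizon for rigid
systems.

\end{document}
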